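# Lower bounds on the number of linear ghost variables for algebraic safety proofs in polynomial ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety of a polynomial ODE can often be proved by adding auxiliary (*ghost*) variables, finding polynomial equations preserved by the enlarged system, and checking that these have no real solution over the unsafe set. We ask how many ghosts such a proof needs. We consider ghosts that obey linear differential equations with polynomial coefficients. Constant ghosts are not counted, and degrees are unrestricted.

We study an explicit safe quadratic system in $n+2$ variables. If all ghosts are added in one layer and $n\ge 9$, the least number lies between $a(n)$ and $a(n)+n$, where $a(n)\ge 2^{n/2-1}$ is a Radon–Hurwitz number. It equals $a(n)$ when $n\equiv 1,2,3,5 \pmod 8$. If the coefficients of a second layer may depend on the first, $O(n^2)$ ghosts suffice. For $n\ge3$ and any number of layers, at least $n$ ghosts are needed, and no proof of this kind adds them one at a time.

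**Keywords:** Ordinary differential equations, algebraic invariants, ghost variables, safety, lower bounds.

## 1 Introduction

Polynomial conservation laws are attractive in verification because they can be computed. Given a vector field, an algebraic precondition and a template, Boreale's POST algorithm [5] finds the laws that fit the template and hold along all trajectories from the precondition.

Much of the reach of this method comes from enlarging the system first. The case studies in [5] add variables for initial values, for monomials, and for the sine and cosine of an angle. Semialgebraic safety problems are then solved by showing that the laws of the enlarged system have no real solution over the unsafe set.

The user thus chooses both a template and a set of ghost variables, and the completeness of POST is relative to both choices. The cost of the algorithm grows quickly with the number of variables. So it is natural to ask whether a few well-chosen ghosts are enough, provided one accepts templates of high degree. We study this question for *linear* ghosts, the kind allowed by Platzer's differential ghost rule [16, 17], whose solutions automatically exist as long as the original trajectory does.

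The answer depends sharply on how the ghosts are added. Our example is a relativistic particle in $n$ space dimensions, and the property to be proved is that its energy stays positive.

- With one layer of linear ghosts, exponentially many are necessary. For $n\ge9$ we determine their number up to an additive term $n$, and exactly for half of all $n$.
- With two nested layers, quadratically many suffice. No amount of nesting brings the number below $n$.
- If every layer is a single variable, no proof by conservation laws exists once $n\ge3$.

For instance, when $n=41$, one layer needs exactly $1{,}048{,}576$ ghosts, while two layers need at most $2{,}584$. The lower bounds hold for all degrees and do not depend on how the laws are found. They concern proofs by preserved *equations*; Section 7 discusses this restriction.

The obstruction lies in the complex state space. There, the initial state and an unsafe state are the two poles of a sphere. Any proof gives a fibre bundle over this sphere that has a real point above one pole and none above the other. We show that such a bundle cannot be small.

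**Structure of the paper.** Section 2 collects background material. Section 3 defines certificates and states the main theorem. Section 4 builds certificates, and Sections 5 and 6 prove the lower bounds. Section 7 discusses their scope, and Section 8 reviews related work. Three technical proofs are deferred to Appendices A and B.

## 2 Preliminaries

**Polynomial ODEs.** Let $F$ be a polynomial vector field on $\mathbb R^N$, with variables $\mathbf x$ and Lie derivative $\mathcal L$. A set is *invariant* if it is a union of maximal trajectories. An *algebraic invariant* is an invariant set defined by polynomial equations. Equivalently, it is the zero set $\mathbf V(J)$ of an ideal with $\mathcal L(J)\subseteq J$ [5, Section 4]. A *system* $SA=(F,X_0,X_U)$ consists of $F$ and two semialgebraic sets. It is *safe* if no trajectory through $X_0$ meets $X_U$.

**Radon–Hurwitz numbers.** Let $a(n)=2^k$, where $k$ is the number of integers $0<j<n$ with $j\equiv0,1,2,4\pmod 8$. Thus
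$$a(1),\dots,a(9)=1,2,4,4,8,8,8,8,16,\qquad a(n+8)=16\,a(n).$$
By the Hurwitz–Radon theorem, there is a real $a(n)\times a(n)$ matrix $T_n$ of linear forms in $p_1,\dots,p_n$ such that
$$T_n^TT_n=T_nT_n^T=(p_1^2+\dots+p_n^2)\,I .$$
Adams proved that the class $[\lambda]-1$ of the tautological line bundle $\lambda$ has order $a(n)$ in $\widetilde{KO}(\mathbb{RP}^{n-1})$ [1, Theorem 7.4]. We use this through the following standard consequence.

**Lemma 1.** *Let $S,S'$ be linear involutions of $\mathbb R^d$. Let $h:\mathbb S^{n-1}\to GL_d(\mathbb R)$ be continuous, with $h(-\xi)=S'h(\xi)S$. Then the multiplicities of the eigenvalue $-1$ in $S$ and $S'$ are congruent modulo $a(n)$. In particular, they are equal if $d<a(n)$.*

*Proof.* Identifying $(\xi,z)$ with $(-\xi,Sz)$ in $\mathbb S^{n-1}\times\mathbb R^d$ gives a bundle of class $d+\nu([\lambda]-1)$, where $\nu$ is the multiplicity for $S$. The map $(\xi,z)\mapsto(\xi,h(\xi)z)$ is an isomorphism onto the corresponding bundle for $S'$. ∎

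**Odd maps.** A continuous map $g$ from $\mathbb S^{n-1}$ to a subset of a complex affine space is *odd* if $g(-\xi)=\overline{g(\xi)}$. A set is *symmetric* if it is stable under complex conjugation.

## 3 Ghost extensions and certificates

**Definition 1 (ghost extension).** A *ghost extension* $\hat F$ of $F$ adds *frozen* variables $\mathbf z$, with $\dot{\mathbf z}=0$, and vectors of variables $\mathbf y_1,\dots,\mathbf y_d$, called *layers*, with
$$\dot{\mathbf y}_j=A_j\,\mathbf y_j+b_j .$$
The entries of $A_j$ and $b_j$ are arbitrary real polynomials in $\mathbf x,\mathbf z,\mathbf y_1,\dots,\mathbf y_{j-1}$. The *depth* of $\hat F$ is $d$, its *width* is the largest length of a layer, and its *size* is the total length of the layers.

By linearity, a trajectory of $F$ lifts to $\hat F$ on its whole time interval, from any initial value of the ghosts.

**Definition 2 (certificate).** A *certificate* for $(F,X_0,X_U)$ is an algebraic invariant $\chi$ of a ghost extension of $F$, whose projection to $\mathbb R^N$ contains $X_0$ and is disjoint from $X_U$. Its depth, width and size are those of the extension.

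The projection of $\chi$ is invariant, so a system with a certificate is safe.

Both approaches of [5, Section 8] produce certificates. The direct approach yields $\chi=\mathbf V(J)$, where $J$ is the output of POST. The generic approach uses frozen copies $\mathbf x_0$ of the initial values. Its conditions $g_i(\mathbf x_0)\ge0$ can be written as $g_i(\mathbf x_0)=z_i^2$ with further frozen variables. Conversely, suppose $\chi$ is a certificate. Then POST recovers its equations from the precondition $\chi$ and a complete template of large enough degree.

**Example 1.** Let $\dot x=x$, $X_0=\{1\}$ and $X_U=\{x\le0\}$. Frozen variables do not suffice, since the trajectory of $1$ is Zariski dense in the line. The ghost $\dot y=-y/2$ gives the certificate $xy^2=1$, of size 1.

**Problem 1 (number of ghosts).** *How large must a certificate be, and how does this depend on its depth and width?*

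**Example 2 (running example).** Let $F_n$ be the following quadratic vector field in the variables $u$ and $p=(p_0,\dots,p_n)$, where $p_{n+1}$ stands for $0$:
$$\dot u=u,\qquad \dot p_0=up_1,\qquad \dot p_1=up_0-p_2,\qquad \dot p_j=p_{j-1}-p_{j+1}\quad(2\le j\le n).$$
It describes the energy–momentum vector of a charged particle in a constant magnetic field and an electric field of strength $u$. The hyperboloid
$$H=\{(u,p):\ p_0^2-p_1^2-\dots-p_n^2=1\}$$
is invariant. Hence so is its sheet $H_+$, on which $p_0\ge1$. Let $v_\pm$ be the states with $u=1$ and $p=(\pm1,0,\dots,0)$. The system
$$SA_n=(F_n,\ \{v_+\},\ \{p_0\le0\})$$
is therefore safe.

**Theorem 1 (the cost of a certificate).** *Let $n\ge3$.*

- *(a) $SA_n$ has a certificate of depth 1 and size at most $a(n)+n$. If $n\equiv1,2,3,5\pmod8$, it has one of depth 1 and size $a(n)$.*
- *(b) If $n\ge9$, every certificate of depth 1 has size at least $a(n)$.*
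- *(c) $SA_n$ has a certificate of depth 2 and size at most $\frac32n(n+1)+1$.*
- *(d) Every certificate, of any depth, has size at least $n$.*
- *(e) There is no certificate of width 1, of any depth.*

The certificates we build project onto all of $H_+$. The lower bounds use only that the projection contains $v_+$ and omits $v_-$.

## 4 Building certificates

In Example 1, the ghost has a real value exactly where the quadratic form $xy^2$ takes a positive value. The same works for forms of any rank. We call a symmetric bilinear form on a projective module $E$ *nondegenerate* if it induces an isomorphism $E\to E^*$.

**Lemma 2 (from forms to ghosts).** *Let $Z$ be an algebraic invariant and $\mathcal A$ an algebra of polynomial functions on $Z$. Let $E$ be a projective $\mathcal A$-module with $r$ generators and a nondegenerate symmetric bilinear form $\beta$. Then there is an extension by one layer of $r$ ghosts, with an algebraic invariant that projects onto the set of points of $Z$ where $\beta$ takes a positive value.*

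*Proof.* Write $E=\Pi\mathcal A^r$ with $\Pi^2=\Pi$. Let $Q$ be the matrix of $(y,y')\mapsto\beta(\Pi y,\Pi y')$, so that $Q\Pi=Q$. The inverse of $E\to E^*$ gives a matrix $Q'$ with $\Pi Q'=Q'$ and $QQ'=\Pi^T$. Choose polynomial representatives of all entries, and put
$$\dot y=\big(\mathcal L(\Pi)-\tfrac12\,Q'\mathcal L(Q)\big)y,\qquad \chi=\{(v,y):\ v\in Z,\ \Pi y=y,\ y^TQy=1\}.$$
The projection of $\chi$ is as stated. We check that $\chi$ is invariant.

Along a trajectory in $Z$ we have $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$, hence $\Pi\dot\Pi\Pi=0$. The vector $e=(I-\Pi)y$ satisfies $\dot e=-\Pi\dot\Pi y=-\dot\Pi e$. So the condition $e=0$ is preserved. When it holds, $Q\dot\Pi y=Q\Pi\dot\Pi\Pi y=0$, and therefore
$$\tfrac{d}{dt}\,y^TQy=y^T\dot Qy-y^TQQ'\dot Qy=0 .\qquad ∎$$

*Proof of Theorem 1(a).* Take $Z=H$ and $\mathcal A=\mathbb R[p]/\langle p_0^2-p_1^2-\dots-p_n^2-1\rangle$, a ring of dimension $n$. Write $|p'|^2=p_1^2+\dots+p_n^2$, and let
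$$\Gamma=\begin{pmatrix}p_0I&-T_n^T\\ T_n&-p_0I\end{pmatrix},\qquad \eta=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Over $\mathcal A$ we have $\Gamma^2=I$ and $\operatorname{tr}\Gamma=0$. Hence $E=\ker(\Gamma-I)$ is projective of rank $a(n)$.

The matrix $\eta\Gamma$ is symmetric. So the two eigenmodules of $\Gamma$ are $\eta$-orthogonal, and $\eta$ is nondegenerate on $E$. On $E$ it agrees with $\eta\Gamma$, whose eigenvalues $p_0\pm|p'|$ have the sign of $p_0$. The form is thus positive definite on $H_+$ and negative definite on the other sheet.

By Forster's theorem [7], a finitely generated projective module of rank $k$ over a Noetherian ring of dimension $n$ has $k+n$ generators. Lemma 2 now gives the first claim.

If $n\equiv1,2,3,5\pmod 8$, then $a(n)=2a(n-1)$. In this case use the free module of rank $a(n)$ with the form
$$\begin{pmatrix}(p_0+p_n)I&T_{n-1}^T\\ T_{n-1}&(p_0-p_n)I\end{pmatrix}.$$
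Its determinant is $1$ in $\mathcal A$, and its eigenvalues are again $p_0\pm|p'|$. ∎

*Proof of Theorem 1(c).* The first layer consists of $n$ vectors in $\mathbb R^{n+1}$, each obeying the same linear equation as $p$. Together with $p$ as first column, they form a square matrix $\Omega$. The set $Z=\{\Omega\in SO(1,n)\}$ is an algebraic invariant.

Let $\mathcal A$ be the coordinate ring of $SO(1,n)$, which has dimension $n(n+1)/2$. The algebraic group $\mathrm{Spin}(1,n)$ is an étale double cover of $SO(1,n)$. Its coordinate ring is therefore $\mathcal A\oplus E$, with $E$ projective of rank one. Multiplication $E\times E\to\mathcal A$ is a nondegenerate form, and it is positive exactly at the real points that have a real preimage.

The real points of $\mathrm{Spin}(1,n)$ form a connected group. Their image is the identity component of $SO(1,n)$, whose first columns fill the upper sheet. By Forster's theorem, $E$ has $n(n+1)/2+1$ generators. Lemma 2 provides the second layer. ∎

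## 5 Lower bounds at any depth

**The complex flow.** Let $\chi$ be a certificate for $SA_n$, of size $M$. Fix a point of $\chi$ above $v_+$, and substitute its frozen coordinates for the frozen variables. This gives a certificate without frozen variables and with the same depth, width and size. From now on, extensions have no frozen variables. Put
$$X=\{(u,p)\in\mathbb C^*\times\mathbb C^{n+1}:\ p_0^2-p_1^2-\dots-p_n^2=1\}.$$

The equations of an extension can be solved in order, and each is linear with entire coefficients. They therefore define a flow $\Phi_t$, $t\in\mathbb C$, of biholomorphisms of $X\times\mathbb C^M$, covering the flow of $F_n$ on $X$. For subsets of these complex spaces, *orbit* and *invariant* refer to complex time. The Zariski closure of an invariant set is invariant, since its ideal is stable under $\mathcal L$.

The field $F_n$ was chosen for the following property, proved in Appendix A.

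**Lemma 3.** *The only invariant constructible subsets of $X$ are $\emptyset$ and $X$.*

**Transport over a sphere.** Consider any extension of $F_n$ and a real point $w$ above $v_+$. Let $W\subseteq X\times\mathbb C^M$ be the Zariski closure of the orbit of $w$. This is the complex counterpart of the strongest postcondition of $\{w\}$. It is irreducible, invariant and symmetric, and by Lemma 3 it projects onto $X$.

Let $W^\circ$ be the set of nonsingular points of $W$ at which this projection is a submersion. Call $U\subseteq W^\circ$ *admissible* if it is nonempty, Zariski open, invariant and symmetric. The set $W^\circ$ is itself admissible, by generic smoothness. We write $U_v$ for the fibre of $U$ above $v$.

The next lemma, also proved in Appendix A, is the source of all our lower bounds. It moves $w$ along all meridians of a sphere in $X$ with poles $v_+$ and $v_-$.

**Lemma 4.** *For every admissible $U$, there is an odd map $\mathbb S^{n-1}\to U_{v_-}$.*

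Now take $w\in\chi$. The equations of $\chi$ vanish on the real trajectory of $w$, hence on its orbit, hence on $W$. Since the projection of $\chi$ omits $v_-$,
$$W_{v_-}\text{ has no real point.}\tag{1}$$

*Proof of Theorem 1(d).* Let $g$ be the odd map for $U=W^\circ$. Its imaginary part $f:\mathbb S^{n-1}\to\mathbb R^M$ satisfies $f(-\xi)=-f(\xi)$, and has no zero by (1). The Borsuk–Ulam theorem gives $M\ge n$. ∎

*Proof of Theorem 1(e).* Suppose the width is 1. Let $W_j\subseteq X\times\mathbb C^j$ be the Zariski closure of the projection of $W$, so that $W_0=X$. We choose nonempty, invariant, symmetric Zariski open sets $U_j\subseteq W_j$ by descending induction, starting from $U_M=W^\circ$.

The map $U_j\to W_{j-1}$ is dominant. So it is a locally trivial bundle with nonempty fibres over some nonempty Zariski open set $O$ [19, Corollaire 5.1], which we may take symmetric. Put $U_{j-1}=\bigcup_t\Phi_t(O)$. This set is Zariski open: its complement is defined by the equations of $W_{j-1}\setminus O$ and all their Lie derivatives. Transporting trivializations by the flow shows that $U_j$ is locally trivial over $U_{j-1}$. By Lemma 3, $U_0=X$.

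Let $U$ consist of the points whose projections lie in every $U_j$. It is admissible. The manifold $U_{v_-}$ is an iterated fibre bundle whose successive fibres are finite or cofinite subsets of $\mathbb C$. Hence its homotopy groups $\pi_i$ vanish for $i\ge2$.

By (1), conjugation acts freely on $U_{v_-}$. Each component of the quotient is then an aspherical manifold, and so has a torsion-free fundamental group. The odd map of Lemma 4 induces a map from $\mathbb{RP}^{n-1}$ to this quotient, under which the double cover pulls back to $\mathbb S^{n-1}$. As $n\ge3$, this map is injective on $\pi_1(\mathbb{RP}^{n-1})=\mathbb Z/2$, a contradiction. ∎

## 6 The exponential bound for one layer

With one layer, the flow acts on the ghosts by affine maps. These lead to a group, which depends on the certificate and over which we have no control. We therefore need a statement about all groups. It is proved in Appendix B.

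**Proposition 1.** *Let $n\ge9$ and $M<a(n)$. Let $K\subseteq GL_M(\mathbb C)$ be a symmetric compact subgroup, and let $c\in K$. Suppose that some continuous $g:\mathbb S^{n-1}\to K$ satisfies $g(-\xi)=c\,\overline{g(\xi)}$. Then $k=c\,\bar k$ for some $k\in K$.*

*Proof of Theorem 1(b).* Let $\chi$ be a certificate with the single layer $\dot y=Ay+b$, of size $M<a(n)$. Fix $(v_+,y^*)\in\chi$. We construct a point of $\chi$ above $v_-$.

*Step 1: the group.* Consider the auxiliary extension $\dot Y=AY$, $\dot y'=Ay'+b$, where $Y$ is an $M\times M$ matrix. Read $(Y,y')$ as the affine map $y\mapsto Yy+y'$. Let $\mathrm{Aff}$ be the group of invertible affine maps of $\mathbb C^M$. The open set $X\times\mathrm{Aff}$ is invariant, and the flow commutes with right multiplication by $\mathrm{Aff}$.

Choose a minimal nonempty invariant Zariski closed subset $P$ of $X\times\mathrm{Aff}$. By Lemma 3 it projects onto $X$. After a right translation, it contains $(v_+,1)$. By minimality, $P$ is the closure of the orbit of that point. In particular it is symmetric. Moreover, the equations of $\chi$ vanish at $(v,h(y^*))$ for all $(v,h)\in P$, since they do so along that orbit. It therefore suffices to find a real point in $P_{v_-}$.

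Let $G=\{h\in\mathrm{Aff}:Ph=P\}$. If $h,h'\in P_v$, the minimal sets $P$ and $Ph^{-1}h'$ meet, so they are equal. Thus each fibre of $P$ is a left coset of $G$. In particular, $G=P_{v_+}$ is a symmetric algebraic group.

*Step 2: the odd map.* Write $P_{v_-}=hG$. This coset is symmetric, so $c=h^{-1}\bar h$ lies in $G$. Apply Lemma 4 to the auxiliary extension, with $w=(v_+,1)$ and $U=W^\circ\cap P$. Multiplying the resulting map by $h^{-1}$, we get $g:\mathbb S^{n-1}\to G$ with
$$g(-\xi)=c\,\overline{g(\xi)} .\tag{2}$$

*Step 3: passing to a compact group.* Let $\sigma$ be the conjugation of $\mathbb C^M$. The Lie group $G^+=G\cup G\sigma$ has finitely many components. By [10, Chapter XV, Theorem 3.1], it has a compact subgroup $K^+$ and a connected submanifold $D\ni1$ such that:

- every compact subgroup of $G^+$ is conjugate into $K^+$;
- $K^+$ normalizes $D$, and multiplication $D\times K^+\to G^+$ is a diffeomorphism.

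We may assume $\sigma\in K^+$. Put $K=K^+\cap G$. The element $c\sigma$ is an involution, so $k_0^{-1}c\sigma k_0\in K^+$ for some $k_0$, which we can take in $G$. Replacing $h$ by $hk_0$ and $g$ by $k_0^{-1}g$, we may assume $c\in K$.

The projection $G^+\to K^+$ commutes with left and right multiplication by $K^+$, and maps $G$ to $K$. Composing it with $g$ gives a map into $K$ that still satisfies (2). A compact group contains no nontrivial translation, so taking linear parts identifies $K$ with a symmetric subgroup of $GL_M(\mathbb C)$.

Proposition 1 now gives $k\in K$ with $k=c\bar k$. Then $hk=\overline{hk}$ is a real point of $P_{v_-}$, as required. ∎

## 7 Discussion

**Templates and ghosts.** No template degree, choice of precondition or supply of initial-value variables makes up for a missing ghost in Theorem 1. By (b) and (c), flattening a certificate of depth 2 and size $M$ can require $2^{\Omega(\sqrt M)}$ ghosts. Our measure counts variables only; we make no claim about the length of the polynomials in (c).

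**Equations and inequalities.** The system $SA_n$ is easy to verify by other means, since $|p_0|\ge1$ on $H$ and trajectories are continuous. Theorem 1 measures the price of replacing this one continuity argument by conservation laws. It gives no lower bound for calculi that handle invariant inequalities directly, such as that of [17]. It suggests following POST by a test on the connected components of $\mathbf V(J)$. On $SA_n$, such a test succeeds with a quadratic template and no ghost.

**Nonlinear ghosts.** Linearity is essential. The ghost $\dot y=-\frac12up_1y^3$ preserves the equation $p_0y^2=1$. However, $y$ would blow up if $p_0$ reached zero, so one must prove separately that it exists for all time. Here that is the safety problem again. The variable for $1/r$ in the Kepler example of [5] is a nonlinear ghost of this kind, and is outside our setting.

## 8 Conclusion, further and related work

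We have determined, up to an additive linear term, the number of linear ghosts needed in one layer to certify the safety of an explicit family of quadratic systems. That number is exponential, and a second layer makes it at most quadratic. We leave open where the optimum for arbitrary depth lies between $n$ and $O(n^2)$. We also do not know whether Theorem 1(e) holds for every fixed width when $n$ is large.

Certificates generalize the safety method of Boreale [5], which is related to the relational abstractions of Sankaranarayanan and Tiwari [18]. Platzer [16] showed that auxiliary variables add deductive power; Example 1 is his device. Platzer and Tan [17] prove all *algebraic* invariants with a constant number of scalar ghosts, in a calculus that also uses inequalities. We know of no earlier lower bound on the number of ghosts that grows with the dimension, and of no earlier separation by depth or width.

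Section 4 follows Mahé's idea of separating the components of a real variety by signatures of quadratic forms [12]. The Clifford matrices and the spin cover used there are classical. For recent quantitative work on such separation, see Lerbet [11] and Benoist and Lerbet [3]. For a certificate given by one nondegenerate quadratic form, an exponential bound is the classical argument of Lemma 1. The point of Theorem 1(b) is that no other system of equations, of any degree and with any symmetry group, gets below $a(n)$.

Applying the Borsuk–Ulam theorem to varieties without real points goes back to Dai, Lam and Peng [6]. Related uses of the equivariant topology of complex points appear in [2, 4]. The torsion argument for Theorem 1(e) is familiar from the real section conjecture; see [14] for related homotopical results on real points. Step 1 of Section 6 is the torsor construction of Picard–Vessiot theory [15]. The design of $F_n$ and the proof of Lemma 3 adapt the method of Mitschi and Singer [13] for realizing semisimple differential Galois groups.

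## Appendix A. Proofs of Section 5

*Proof of Lemma 3.* It suffices to treat Zariski closed sets. Indeed, every nonempty invariant set is then dense, and a constructible subset of the irreducible variety $X$ cannot be dense together with its complement.

Let $\Lambda=\mathbb C[u,u^{-1}]$, and let $I\subseteq\Lambda[p]$ be the ideal of a closed invariant set. Write the equation for $p$ as $\dot p=(R+uB)p$, where $R$ is real skew-symmetric and $B$ is real symmetric. Accordingly,
$$\mathcal L=u\partial_u+\mathcal R+u\mathcal B ,$$
where $\mathcal R$ and $\mathcal B$ are degree-preserving derivations of $\mathbb C[p]$. Give $\mathbb C[p]$ the Hermitian product for which multiplication by $p_j$ is adjoint to $\partial/\partial p_j$. Then $\mathcal R$ is skew-Hermitian and $\mathcal B$ is Hermitian. The same holds for their extensions, as derivations, to exterior powers.

We claim that $I$ is generated by $I\cap\mathbb C[p]$. Let $V$ be the space of polynomials in $p$ of degree at most $d$. As $\Lambda$ is a principal ideal domain, $I\cap(\Lambda\otimes V)$ has a basis $f_1,\dots,f_r$, and we may assume $r\ge1$. Put $e=f_1\wedge\dots\wedge f_r$. After multiplying $f_1$ by a power of $u$, we have
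$$e=e_0+e_1u+\dots+e_mu^m,\qquad e_j\in\textstyle\bigwedge^rV,\quad e_0\neq0,\quad e_m\ne0 .$$
Since $I$ is stable under $\mathcal L$, we have $\mathcal Le=\gamma e$ for some $\gamma\in\Lambda$. Comparing the lowest and highest powers of $u$ gives $\gamma=\gamma_0+\gamma_1u$. With $e_{-1}=0$, the coefficients of $u^0$, $u^{m+1}$ and $u^m$ give
$$\mathcal Re_0=\gamma_0e_0,\qquad \mathcal Be_m=\gamma_1e_m,\qquad (m+\mathcal R-\gamma_0)e_m+(\mathcal B-\gamma_1)e_{m-1}=0 .$$
So $\gamma_0$ is purely imaginary and $\gamma_1$ is real. Take the Hermitian product of the third equation with $e_m$. The last term contributes nothing, and the real part of the rest is $m\|e_m\|^2$. Hence $m=0$.

Thus $e$ is constant, and equals $f_1(1)\wedge\dots\wedge f_r(1)$. From $f_j\wedge e=0$, each $f_j$ is a $\Lambda$-combination of $f_1(1),\dots,f_r(1)$. The matrix of these combinations has determinant 1. So the $f_j(1)$ also form a basis, which proves the claim.

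It follows that $I\cap\mathbb C[p]$ is stable under $\mathcal R$ and $\mathcal B$ separately. Let $\varepsilon_0,\dots,\varepsilon_n$ be the standard basis, and put $B_z=\varepsilon_0z^T+z\varepsilon_0^T$ for $z\perp\varepsilon_0$. Then $B=B_{\varepsilon_1}$ and $[R,B_z]=B_{Rz}$. The vectors $R^j\varepsilon_1$ span $\varepsilon_0^\perp$, and the $B_z$ generate $\mathfrak{so}(1,n)$. So the zero set of $I\cap\mathbb C[p]$ is stable under the complex special orthogonal group of the quadric. This group acts transitively on the quadric, and the lemma follows. ∎

*Proof of Lemma 4.* We first show that $U\to X$ is a locally trivial bundle, and that near each real point it has a trivialization commuting with conjugation.

By Hironaka's resolution of singularities over $\mathbb R$, the variety $U$ is the complement of a simple normal crossings divisor in a smooth variety $U'$ that is proper over $X$. All these data are defined over $\mathbb R$. Over some nonempty symmetric Zariski open set $O\subseteq X$, the projection is a submersion on $U'$ and on every intersection of components of the divisor.

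Over $O$, a partition of unity gives a smooth Ehresmann connection tangent to the divisor. Averaging makes it invariant under conjugation. Parallel transport exists by properness, and it preserves $U$. Transport along the rays of a chart therefore trivializes $U$ near each point of $O$. At a real point, with a real chart, this trivialization commutes with conjugation.

By Lemma 3, the orbit of any $v\in X$ meets $O$. By the identity theorem, it does so at some real time $t$. The map $\Phi_t$ preserves $U$ and commutes with conjugation. So it carries the trivializations back to a neighbourhood of $v$.

Now consider the meridians
$$\mu(\xi,\alpha)=\big(1;\ \cos\alpha,\ i\xi\sin\alpha\big)\in X,\qquad \xi\in\mathbb S^{n-1},\ 0\le\alpha\le\pi .$$
They run from $v_+$ to $v_-$, and $\mu(-\xi,\alpha)=\overline{\mu(\xi,\alpha)}$. For small $\epsilon>0$, the trivialization at $v_+$ and the real point $w$ give an odd lift of $\mu(\cdot,\epsilon)$ to $U$. Here $w\in U$, because its orbit is dense in $W$ and $U$ is open and invariant.

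Pull $U$ back by $\mu$ and divide by the involution. This gives a fibre bundle over $\mathbb{RP}^{n-1}\times[\epsilon,\pi-\epsilon]$ with a section at one end. By homotopy lifting, the section extends. We obtain an odd lift of $\mu(\cdot,\pi-\epsilon)$, which the trivialization at $v_-$ turns into an odd map to $U_{v_-}$. ∎

## Appendix B. Proof of Proposition 1

Write $\theta(k)=\bar k$ and $\tau(k)=c\,\theta(k)$. We seek a fixed point of $\tau$. The hypothesis on $g$ gives $c\,\theta(c)=1$. We may *translate* by any $k\in K$, replacing $g$ by $k^{-1}g$ and $c$ by $k^{-1}c\,\theta(k)$. This preserves both the hypothesis and the conclusion.

**Reduction to a simple group.** Translate so that $g$ takes the value 1. Then $c$ and the image of $g$ lie in the identity component, so we may assume $K$ connected.

Let $K_1,\dots,K_r$ be the connected almost simple normal subgroups of $K$. There is a covering homomorphism $\mathbb R^l\times K_1\times\dots\times K_r\to K$, to which $\theta$ lifts. The map $g$ lifts as well, since the sphere is simply connected. The lift satisfies the same identity for some lift of $c$, since the sphere is connected.

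It suffices to find a fixed point on each $\theta$-orbit of factors. On $\mathbb R^l$, the map $\tau$ is an affine involution, so it has one. On two exchanged factors, $\tau(k,k')=(c_1\theta(k'),c_2\theta(k))$ fixes $(1,c_2)$. We may therefore assume that $K$ is almost simple.

Lift $\theta$, $g$ and $c$ to the simply connected cover $\tilde K$. Let $\rho$ be its nontrivial representation on $\mathbb C^M$, so that $\rho\circ\theta=\bar\rho$. It suffices to find a fixed point modulo $\ker\rho$. We use two observations.

1. If $\theta$ is conjugation by an element $s$, possibly of a larger group, then $s'=cs$ satisfies $s'^2=s^2$. A fixed point is then an element $k$ with $s'=ksk^{-1}$.
2. If $s\in\tilde K$, then $\rho$ is self-dual. If moreover $s^2=1$, then $\tilde K$ has a nontrivial real representation of dimension $M$ whose complexification is $\rho$. Indeed, $z\mapsto\rho(s)\bar z$ is an antilinear involution that commutes with $\rho$.

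We now go through the classification, using the known dimensions of the smallest representations. Note that $a(n)\ge16$.

**Case 1: $SU(m)$, with $\theta$ inner.** Choose $s\in U(m)$ with $s^2=1$. For $m\ge5$, a nontrivial self-dual representation has dimension at least $2m$. Hence $2m\le\max(M,8)<a(n)$. By Lemma 1 on $\mathbb R^{2m}$, the involutions $s$ and $s'$ have the same multiplicities. They are therefore conjugate under $SU(m)$.

**Case 2: $SU(m)$, with $\theta$ outer.** Here $s$ is an antiunitary map with $s^2=\pm1$. Antiunitary maps with the same square $\pm1$ are unitarily conjugate, so $s'=k_0sk_0^{-1}$ for some $k_0\in U(m)$.

The map $h=k_0^{-1}g$ satisfies $h(-\xi)=s\,h(\xi)s^{-1}$. Its determinant $\delta$ is constant and equal to its own conjugate, so $\delta=\pm1$. If some unitary $k_1$ of determinant $\delta$ commutes with $s$, then $k_0k_1$ is a fixed point. The centralizer of $s$ is $O(m)$ if $s^2=1$, and $Sp(m/2)$ if $s^2=-1$. It remains to exclude $s^2=\delta=-1$.

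In that case, conjugation by $s$ acts freely on $Y=\{k\in U(m):\det k=-1\}$. Let $Y'$ be the quotient. Choose an $s$-stable orthogonal splitting $\mathbb C^m=\mathbb C^2\oplus\mathbb C^{m-2}$. The map
$$\mathbb S^3=SU(2)\to Y,\qquad k\mapsto\operatorname{diag}(ik,I)$$
carries the antipodal map to this involution. It is a translate of the inclusion $SU(2)\subseteq SU(m)$, so it is bijective on $\pi_j$ for $j\le3$ and surjective on $\pi_4$.

The same then holds for $\mathbb{RP}^3\to Y'$. Hence $H^4(Y';\mathbb F_2)$ injects into $H^4(\mathbb{RP}^3;\mathbb F_2)=0$. But $h$ pulls the class of the double cover $Y\to Y'$ back to the generator of $H^1(\mathbb{RP}^{n-1};\mathbb F_2)$, whose fourth power is nonzero. This is a contradiction.

**Case 3: $Sp(m)$, $m\ge2$.** Here $s\in Sp(m)$ and $s^2=\pm1$. All elements of square $-1$ are conjugate, so suppose $s^2=1$. For $m\ge3$, a nontrivial real representation has dimension at least $4m$. By observation 2, $4m\le\max(M,8)<a(n)$. By Lemma 1 on $\mathbb R^{4m}$, the involutions $s$ and $s'$ have the same multiplicities, so they are conjugate.

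**Case 4: $\mathrm{Spin}(m)$, $m\ge7$.** Here $m\le M<a(n)$. The involution $\theta$ descends to $SO(m)$. For $m=8$ we arrange this by triality, as $\theta$ fixes one of the three central involutions. So $\theta$ is induced by some $s\in O(m)$ with $s^2=\pm1$. Let $s'\in O(m)$ be the product of the image of $c$ with $s$. We first show that $s$ and $s'$ are conjugate under $SO(m)$.

If $s^2=1$, Lemma 1 shows that they are conjugate under $O(m)$, and the centralizer of $s$ contains a reflection.

If $s^2=-1$, both are orthogonal complex structures, so $s'=ksk^{-1}$ for some $k\in O(m)$. Lift $s$ to $\tilde s\in\mathrm{Spin}(m)$ and $k$ to $\tilde k\in\mathrm{Pin}(m)$. Then $c\tilde s=\pm\tilde k\tilde s\tilde k^{-1}$, and squaring shows that $\tilde k$ commutes with $\tilde s^2$. Up to sign, $\tilde s^2$ is the volume element of the Clifford algebra. As $m$ is even, it anticommutes with odd elements. So $k\in SO(m)$.

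After a translation, therefore, $c=\pm1$. We are done unless $c=-1$ and $\rho(-1)\neq I$. Assume both. There are three possibilities.

- *$s^2=1$ and $s\ne\pm I$.* Take unit eigenvectors $e_+,e_-$ of $s$ with eigenvalues $1,-1$. Then $\theta(e_+e_-)=-e_+e_-$, so $e_+e_-$ is a fixed point of $\tau$.
- *$s=\pm I$.* Then $\theta$ is the identity and $\rho$ is real. Lemma 1, with $S=I$ and $S'=\rho(-1)$, gives $\rho(-1)=I$, a contradiction.
- *$s^2=-1$.* Write $m=2l$, with $l\ge4$. Since $\rho(-1)\ne I$, the representation $\rho$ has a weight all of whose coordinates are half-odd integers. Its Weyl orbit shows that $M\ge2^{l-1}$. In the spin representation $\bigwedge\mathbb C^l$, the element $\tilde s$ acts on $\bigwedge^j\mathbb C^l$ as a fixed scalar times $i^j$. On the two half-spin representations it is thus a scalar multiple of an involution, with trace $\operatorname{Re}(1+i)^l$ and $\operatorname{Im}(1+i)^l$ respectively. Choose one such involution $S$ with trace $t\ne0$. On the underlying real space, the multiplicities of $-1$ in $S$ and in $S'=-S$ differ by $2|t|$. Lemma 1 gives $a(n)\le2|t|\le2^{l/2+1}\le2^{l-1}\le M$, a contradiction.

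**Case 5: exceptional groups.** We use the standard classification of involutions [8], [9, Chapter X]. In each simply connected compact group below, an element of square 1 is determined up to conjugacy by its trace on the smallest nontrivial complex representation.

| Group | Traces of elements of square 1 | Smallest nontrivial real dimension |
|---|---|---|
| $G_2$ | $7,\ -1$ | 7 |
| $F_4$ | $26,\ 2,\ -6$ | 26 |
| $E_6$ | $27,\ 3,\ -5$ | 54 |
| $E_7$ | $\pm56,\ \pm8$ | 112 |
| $E_8$ | $248,\ 24,\ -8$ | 248 |

Suppose $\theta$ is conjugation by some $s\in\tilde K$ with $s^2=1$. By observation 2, the entry in the last column is at most $M$. Lemma 1 then shows that $s$ and $s'$ have equal traces, so they are conjugate.

The centres have orders $1,1,3,2,1$, so only two situations remain.

- *$E_6$, with $\theta$ outer.* There are two classes of outer involutions under inner conjugation. Their $(-1)$-eigenspaces in the Lie algebra have dimensions 26 and 42.
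- *$E_7$, with $s^2=z$ the nontrivial central element.* There are two classes of such involutions, with dimensions 54 and 70.

In both situations $a(n)>M\ge27$, and the two dimensions differ by 16. Lemma 1 on the Lie algebra shows that $\theta$ and $\operatorname{Ad}(c)\circ\theta$ lie in the same class. After a translation, $c$ is therefore central.

For $E_6$, the involution $\theta$ inverts the centre, so $\tau(c^{-1})=c^2=c^{-1}$. For $E_7$, either $c=1$ or $s'=zs=s^{-1}$. The element $s^{-1}$ is conjugate to $s$, because the Weyl group of $E_7$ contains $-1$. This completes the proof. ∎
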